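\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}

\newtheorem{assumption}{Assumption}
\newtheorem*{tails}{Assumption T}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Three-Point Proof of Asymptotic Normality for\\ Cross-Fitted G-Estimation under No Essential Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the UNIT mediation estimator of \citet{FMB} is asymptotically normal with the oracle sandwich covariance. Its estimating function is affine in the two structural parameters, so it is determined by its values at three nonrandom points near the truth. One mean and variance calculation finds these values. Existence, consistency and normality then follow together, without a joint expansion in the baseline parameters or a separate analysis of the Jacobian. The original statement needs a correction: we show by example that its listed conditions are insufficient. The original argument also uses a bounded residual and a bounded mediator. We need only moment conditions in their place, and the exponent for the residual is best possible.
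\end{abstract}

\section{Introduction}

A randomised experiment protects the treatment from confounding, but gives no such protection to a mediator. G-estimation \citep{Robins} can still recover the effect of the mediator, by using interactions between treatment and covariates as instruments. \citet{TenHave} took this route under rank preservation. \citet{ZZ} weakened that requirement to a condition on means, now called No Essential Heterogeneity (NEH).

\citet{FMB}, henceforth FMB, learn the instrument from the data. Their estimator, UNIT, cross-fits the conditional average treatment effect (CATE) on the mediator and a baseline outcome model. Its main guarantee is their Proposition~2, on asymptotic normality. Their proof stacks the structural and baseline equations, expands the joint system, shows that its Jacobian converges, bounds two remainders, and extracts a block of the joint limit. The baseline is the delicate part. It is refitted at the final estimate $\hat\theta$, and through $\hat\theta$ it depends on the held-out data.

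The closest short argument that we know is that of \citet[Theorem~1]{CCL} for linear models with learned instruments. It compares the Jacobian and the score separately with their oracle versions; see also \citet[Appendix~B]{CS}. Both papers assume a bounded conditional variance, and the cited results do not include a baseline refitted in each fold. The theory of \citet[Theorem~3.1]{DML} accommodates such baselines and has been combined with learned instruments by \citet{SGB}. It too treats the Jacobian and the score separately, and it adds an expansion in the nuisance functions.

We instead evaluate the whole estimating function at $\theta_0+u/\sqrt n$ for nonrandom $u$. There both fitted functions are independent of the held-out fold, and one application of Chebyshev's inequality finds the value. An affine function of $u\in\R^2$ needs only three such values. The ingredients are classical. The passage from fixed local parameters to the estimator follows \citet[Theorem~2.1]{HP}, with linear interpolation in place of their convexity lemmas. Conditioning on a training sample goes back at least to \citet{Schick}, and the variance bound is that of \citet[Lemma~2]{KBG}. We borrow these ideas but do not invoke any of these results.

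\paragraph{Contributions.}
First, we prove Proposition~2 of FMB by this argument, allowing unbounded residuals, mediators and weights. Second, we show that a tail condition must be added to their statement, and we identify the moment that matches their $n^{-1/4}$ rate. Third, we obtain their sandwich estimator and their efficiency formula from the same calculation.

\paragraph{Outline.}
Section~\ref{sec:framework} recalls the model and the estimator. Section~\ref{sec:inference} states and proves the result, and Section~\ref{sec:discussion} discusses its scope. The appendices contain the counterexample and some variants of the estimator.

\section{Causal Framework}\label{sec:framework}

\subsection{Model and potential outcomes}

An observation $O=(X,T,M,Y)$ consists of covariates, a binary treatment, a real mediator and a real outcome. Treatment is randomised with known probability $\Pr(T=1\mid X)=p$. The potential mediators are $M(t)$, and the potential outcomes are
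\begin{equation}\label{eq:model}
Y(t,m)=g(X)+(t,m)\,\theta_0+\varepsilon(t,m;U,X),\qquad \E[\varepsilon(t,m;U,X)\mid X]=0,
\end{equation}
where $U$ is unobserved and $\theta_0\in\R^2$. Write
\begin{gather*}
H=(T,M)^\top,\qquad \zeta=Y-g(X)-H^\top\theta_0,\qquad g_{0,\theta}(X)=\E[Y-H^\top\theta\mid X],\\
\tau(X)=\E[M\mid T=1,X]-\E[M\mid T=0,X],\qquad W=(1,\tau(X))^\top,\qquad A=(T-p)W .
\end{gather*}
Thus $\tau$ is the mediator CATE and $A$ is the oracle instrument. The Euclidean norm is $|\cdot|$. In $Pf$ and $\|f\|_2=(P|f|^2)^{1/2}$ we integrate over a new observation and hold all fitted functions fixed.

\subsection{The two-stage estimator}

The sample is divided, independently of the data, into a fixed number $K\ge2$ of folds $I_k$, with $|I_k|/n\to1/K$. Objects with subscript $k$ are fitted on $I_k^c$, and any randomness of the learners counts as training data. Let $P_{-k}$ denote the average over $I_k^c$.

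\paragraph{Stage 1: weights.}
An arbitrary learner supplies $\hat\tau_k$. Put $\hat W_k=(1,\hat\tau_k(X))^\top$ and $\hat A_k=(T-p)\hat W_k$.

\paragraph{Stage 2: structural parameters.}
Let $\hat g_{k,\theta}$ be a baseline fitted to the transformed outcome $Y-H^\top\theta$. The estimator $\hat\theta$ solves
\begin{equation}\label{eq:gest}
\sum_{k=1}^K\sum_{i\in I_k}\hat A_k(O_i)\bigl\{Y_i-H_i^\top\theta-\hat g_{k,\theta}(X_i)\bigr\}=0 .
\end{equation}
We cover two kinds of baseline, both affine in $\theta$.
\begin{itemize}
\item[(L)] \emph{The linear working model of FMB.} For a fixed basis $b=b(X)$ and an instrument $B=B(X)$ of the same dimension,
\[
\hat g_{k,\theta}=b^\top\hat\beta_k(\theta),\qquad
\hat\beta_k(\theta)=\bigl(P_{-k}[Bb^\top]+\Lambda_k\bigr)^{-1}P_{-k}\bigl[B(Y-H^\top\theta)\bigr],
\]
where $\Lambda_k=O_p(n^{-1/2})$. The least-squares fit in their Algorithm~1 has $B=b$ and $\Lambda_k=0$. The ridge penalties in their implementation have $\Lambda_k=O(1/n)$.
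\item[(G)] \emph{A general affine baseline.} Here $\hat g_{k,\theta}$ is any fit that is affine in $\theta$ and satisfies
\begin{equation}\label{eq:G}
\sup_{|\theta-\theta_0|\le n^{-1/2}}\bigl\|\hat W_k\,(\hat g_{k,\theta}-g_{0,\theta})\bigr\|_2=o_p(1).
\end{equation}
Affine fits include ridge regression with slower shrinkage, linear smoothers, and $\hat\ell_k-\hat h_k^\top\theta$ with arbitrary regressions $\hat\ell_k,\hat h_k$ of $Y,H$ on $X$. In this case $b$ and $B$ are omitted below.
\end{itemize}

\subsection{Causal assumptions}

We keep the numbering of FMB.

\begin{assumption}[Consistency]\label{a:1}
There is no interference, each treatment has one version, $M=M(T)$, and $Y=Y(T,M)$.
\end{assumption}
\begin{assumption}[Ignorability and positivity]
Given $X$, the treatment is independent of the potential mediators and outcomes, and $0<p<1$.
\end{assumption}
\begin{assumption}[NEH]
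The mean $\E[\varepsilon(t,m;U,X)\mid M,X,T]$ does not depend on $(t,m)$.
\end{assumption}
\begin{assumption}[Specification]
Model~\eqref{eq:model} holds.
\end{assumption}
\begin{assumption}[Non-degeneracy]
$\E[WW^\top]$ is positive definite.
\end{assumption}

As usual, the means in NEH are taken under one version of the conditional law of $U$, so that we may substitute the realised $(T,M)$ for $(t,m)$. Hence $\E[\zeta\mid M,X,T]=\E[\varepsilon(0,0;U,X)\mid M,X,T]$. Averaging over $M$ and using ignorability gives the first of the identities
\begin{equation}\label{eq:centre}
\E[\zeta\mid T,X]=0,\qquad \E[T-p\mid X]=0,\qquad \E[(T-p)H\mid X]=p(1-p)W .
\end{equation}
The other two follow from the definitions of $p$ and $\tau$. By the third, $G_\theta:=\E[AH^\top]=p(1-p)\E[WW^\top]$ is invertible.

\section{Inference and Asymptotic Properties}\label{sec:inference}

\subsection{Regularity conditions}

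Let $\xi=(H^\top,b^\top)^\top$, $C=(A^\top,B^\top)^\top$ and $\Omega(X)=\E[\zeta^2\mid X]$.

\begin{assumption}[Regularity conditions of FMB]\label{a:6}
\mbox{}
\begin{enumerate}
\item[(i)] The observations $O_1,\dots,O_n$ are iid.
\item[(ii)] $\E[C\xi^\top]$ exists and is nonsingular.
\item[(iii)] $\E[|C|^2\zeta^2]<\infty$.
\item[(iv)] $\|\hat\tau_k-\tau\|_2=o_p(n^{-1/4})$ for each $k$.
\item[(v)] $\sup_{|\theta-\theta_0|\le\delta_n}\|\hat g_{k,\theta}-g_{0,\theta}\|_2=o_p(1)$ for each $k$ and some $\delta_n\downarrow0$.
\end{enumerate}
\end{assumption}

FMB write (ii), (iii) and the limiting covariance with the estimated instrument. We state them with the oracle instrument, which is how their proof uses them. Under either reading, Assumptions~\ref{a:1}--\ref{a:6} alone do not imply asymptotic normality (Appendix~\ref{app:example}). We therefore add the following.

\begin{tails}
$\E|\xi|^2<\infty$ and $\E[\Omega(X)^2]<\infty$.
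\end{tails}

\paragraph{Discussion of the conditions.}
Assumption~T is weaker than what the original argument uses. Step~3a of that argument bounds a variance by means of $\|\zeta\|_\infty$. FMB also take $H$ to be bounded when they justify convergence of the Jacobian (their Remark~1), and $\E[bb^\top]$ to be finite when they discuss (v). For our condition on $\Omega$, either $\E\zeta^4<\infty$ or a bounded conditional variance is enough.

Similarly, the norm in \eqref{eq:G} is, up to a constant, the conditional standard deviation that their Step~3b takes to be small. With bounded weights and $\delta_n\ge n^{-1/2}$, condition~\eqref{eq:G} follows from (v). For baseline (L) we do not need it.

For baseline (L), conditions (ii) and (v) have two elementary consequences. Since $\E[Ab^\top]=0$, the matrix in (ii) is block triangular, so $\E[Bb^\top]$ is invertible. Since the span of $b$ is closed in $L_2$, condition (v) at $\theta_0$ gives $g=b^\top\beta_0$ for some $\beta_0$.

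\subsection{Asymptotic normality}

\begin{proposition}[Asymptotic normality]\label{prop:main}
Let Assumptions~\ref{a:1}--\ref{a:6} and~T hold, with baseline (L) or (G). With probability tending to one, Eq.~\eqref{eq:gest} has a unique solution, and
\[
\sqrt n\,(\hat\theta-\theta_0)=G_\theta^{-1}\frac1{\sqrt n}\sum_{i=1}^nA_i\zeta_i+o_p(1)
\;\xrightarrow{d}\;\mathcal N\bigl(0,\;G_\theta^{-1}SG_\theta^{-\top}\bigr),
\qquad S=\E[AA^\top\zeta^2].
\]
\end{proposition}

\begin{proof}
Let $\Psi_n(u)$ be $n^{-1/2}$ times the left side of \eqref{eq:gest} at $\theta=\theta_0+u/\sqrt n$, and let $s_n=n^{-1/2}\sum_iA_i\zeta_i$. By (iii), \eqref{eq:centre} and the central limit theorem, $s_n\xrightarrow{d}\mathcal N(0,S)$.

To allow unbounded variables, put $\kappa=\Omega(X)^2+\E[|\xi|^2\mid X]$. As $\kappa$ is integrable, $n\Pr(\kappa>\alpha n)\to0$ for every $\alpha>0$, and hence along some sequence $1\ge\alpha_n\downarrow0$. With probability tending to one, the function $\chi(X)=\mathbf 1\{\kappa\le\alpha_nn\}$ therefore equals $1$ on the whole sample.

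\medskip\noindent
\textbf{Step 1: One point.}
Fix $u$ with $|u|\le1$, and let $\theta=\theta_0+u/\sqrt n$. Define
\[
\rho_k=H^\top u/\sqrt n+\hat g_{k,\theta}(X)-g(X),\qquad
f_{k,u}=\chi\,\bigl\{(\hat A_k-A)\zeta-\hat A_k\rho_k\bigr\}.
\]
The residual in \eqref{eq:gest} is $\zeta-\rho_k$. So, when $\chi=1$ on the sample,
\begin{equation}\label{eq:diff}
\Psi_n(u)-s_n=\sum_{k=1}^K\frac1{\sqrt n}\sum_{i\in I_k}f_{k,u}(O_i).
\end{equation}

\emph{(a) Second moment.} Under (L), $\rho_k=\xi^\top c_k/\sqrt n$, where $c_k$ stacks $u$ and
\begin{equation}\label{eq:ls}
\sqrt n\,\{\hat\beta_k(\theta)-\beta_0\}
=\bigl(P_{-k}[Bb^\top]+\Lambda_k\bigr)^{-1}\bigl(\sqrt n\,P_{-k}[B\zeta]-P_{-k}[BH^\top]u-\sqrt n\,\Lambda_k\beta_0\bigr).
\end{equation}
This is $O_p(1)$ by the law of large numbers and (iii). Conditioning on $X$ and using the definition of $\chi$, we get
\begin{equation}\label{eq:var}
\|f_{k,u}\|_2\le n^{1/4}\|\hat\tau_k-\tau\|_2+\sqrt{\alpha_n}\,|c_k|\,\|\hat W_k\|_2=o_p(1).
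\end{equation}
Under (G), $\rho_k=(H-\E[H\mid X])^\top u/\sqrt n+\hat g_{k,\theta}-g_{0,\theta}$. The same bound then holds with $c_k=u$ and with the norm in \eqref{eq:G} added.

\emph{(b) Mean.} The first two identities in \eqref{eq:centre} remove the terms containing $\zeta$ and $\hat g_{k,\theta}-g$. Since $\|\chi\hat A_k-A\|_2=o_p(1)$ and $H\in L_2$,
\[
\sqrt n\,Pf_{k,u}=-P[\chi\hat A_kH^\top]\,u=-G_\theta u+o_p(1).
\]

Given the training data of fold $k$, the $k$th term of \eqref{eq:diff} has mean $(|I_k|/n)\sqrt n\,Pf_{k,u}$, and each coordinate has variance at most $\|f_{k,u}\|_2^2$. By Chebyshev's inequality and bounded convergence, that term is $-G_\theta u/K+o_p(1)$. Adding the $K$ terms gives
\begin{equation}\label{eq:point}
r_n(u):=\Psi_n(u)-s_n+G_\theta u=o_p(1).
\end{equation}

\medskip\noindent
\textbf{Step 2: Three points.}
The map $r_n$ is affine, so $r_n(u)=r_n(0)+D_nu$ for all $u\in\R^2$. The columns of $D_n$ are $r_n(e_j)-r_n(0)$, where $e_1,e_2$ are the unit vectors. By \eqref{eq:point} at $0$, $e_1$ and $e_2$, both $r_n(0)$ and $D_n$ are $o_p(1)$. With probability tending to one, $\Psi_n$ thus has the unique zero
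\[
\hat u=\sqrt n\,(\hat\theta-\theta_0)=(G_\theta-D_n)^{-1}\{s_n+r_n(0)\}=G_\theta^{-1}s_n+o_p(1).\qedhere
\]
\end{proof}

\begin{remark}[The first-stage rate]
The rate in (iv) and the condition on $\Omega$ serve only to control the first term of \eqref{eq:var}. Both can be dropped, and $\Omega^2$ deleted from $\kappa$, if $\|\hat\tau_k-\tau\|_2$ and $\|(\hat\tau_k-\tau)\zeta\|_2$ are $o_p(1)$. The former implies the latter when $\Omega$ is bounded. It also does so when $|\hat\tau_k-\tau|\le L$ for a constant $L$, because
$\|(\hat\tau_k-\tau)\zeta\|_2\le c\|\hat\tau_k-\tau\|_2+L\|\zeta\mathbf 1\{|\zeta|>c\}\|_2$ for every $c>0$.
\end{remark}

\subsection{Sandwich variance estimation}\label{sec:sandwich}

For $i\in I_k$, let $z_i$ be the summand of \eqref{eq:gest} at $\hat\theta$. FMB estimate $S$ by $\hat S=n^{-1}\sum_iz_iz_i^\top$ and $G_\theta$ by $\hat G_\theta=n^{-1}\sum_k\sum_{i\in I_k}\hat A_k(O_i)H_i^\top$. Both are consistent with no further assumption.

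Indeed, \eqref{eq:var} and the conditional Markov inequality give
\begin{equation}\label{eq:emp}
\frac1n\sum_k\sum_{i\in I_k}|f_{k,u}(O_i)|^2=o_p(1)
\end{equation}
at $u=0,e_1,e_2$. Since $f_{k,u}$ is affine in $u$, this also holds at $\hat u=O_p(1)$. It follows that $n^{-1}\sum_i|z_i-A_i\zeta_i|^2=o_p(1)$. Markov's inequality and (iv) likewise give $n^{-1}\sum_k\sum_{i\in I_k}|\hat A_k(O_i)-A_i|^2=o_p(1)$. The Cauchy--Schwarz inequality and the law of large numbers now yield $\hat S\xrightarrow{p}S$ and $\hat G_\theta\xrightarrow{p}G_\theta$.

\subsection{The role of weight quality}

The proof used the fact that $\tau$ is the true CATE only to invert $G_\theta$. Suppose that Stage~1 converges instead to some $w\in L_2$ with $\Cov(w,\tau)\ne0$, and replace $\tau$ by $w$ in $A$ and in Assumption~\ref{a:6}. By \eqref{eq:centre}, $G_\theta=p(1-p)\E[(1,w)^\top(1,\tau)]$. This matrix is invertible, so Proposition~\ref{prop:main} still holds. The second row of its inverse is $(-\E w,\,1)/\{p(1-p)\Cov(w,\tau)\}$. If $\E[\zeta^2\mid T,X]=\sigma^2$, the asymptotic variance of $\hat\theta_2$ is therefore
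\[
\frac{\sigma^2\Var(w)}{p(1-p)\Cov(w,\tau)^2}
=\frac{\sigma^2}{p(1-p)\Var(\tau)}\cdot\frac1{\Corr(w,\tau)^2}.
\]
This is the representation-gap formula in Appendix~A of FMB.

\section{Discussion}\label{sec:discussion}

\subsection{Summary}

The Jacobian limit and the two remainder bounds of the original proof are replaced by the mean and the norm of one function, $f_{k,u}$. The sample Jacobian is read off from three values of the estimating function. No preliminary consistency argument or joint limit with the baseline coefficients is needed. The dependence of $\hat g_{k,\hat\theta}$ on the held-out data causes no difficulty, because $\hat\theta$ enters only in the last line.

\subsection{Limitations}

The argument relies on affinity in $\theta$. It does not cover a neural baseline retrained on each transformed outcome, a case that FMB also leave open. The counterexample below uses an artificial learner. It concerns the sufficiency of the stated conditions and says nothing against the simulations of FMB.

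\appendix

\section{The Need for a Tail Condition}\label{app:example}

The next result shows that Proposition~2 of FMB fails under its listed assumptions alone. It also shows that the exponent $2$ on $\Omega$ in Assumption~T cannot be lowered.

\begin{proposition}[Counterexample]
For every $q\in[2,4)$ there are a model and a Stage~1 learner satisfying Assumptions~\ref{a:1}--\ref{a:6}, with a least-squares baseline, bounded $\xi$ and $\E|\zeta|^q<\infty$, for which $\sqrt n(\hat\theta-\theta_0)$ has no Gaussian limit.
\end{proposition}

\begin{proof}
\textbf{Step 1: Construction.}
Choose $a\in(1/4,1/q)$. Let $X$, $T$ and $U$ be independent and uniform on $(0,1)$, $\{0,1\}$ and $\{-1,1\}$, respectively. Set $b=B=1$ and
\[
M(t)=tX,\qquad Y(t,m)=(t,m)\,\theta_0+X^{-a}U,\qquad
\hat\tau_k(x)=x+n^{1/2-a}\,\mathbf 1\{x\le1/n\}.
\]
Then $g=0$, $\tau(x)=x$ and $\zeta=X^{-a}U\in L_q$. Assumptions 1--5 and conditions (i)--(iii) are immediate. Condition (v) holds because the baseline is a sample mean. Finally,
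\[
\|\hat\tau_k-\tau\|_2=n^{-a}=o(n^{-1/4}),\qquad \|(\hat\tau_k-\tau)\zeta\|_2^2=\frac1{1-2a}.
\]
This gives (iv). It also shows that, with the estimated instrument, (ii) holds for large $n$ and (iii) holds uniformly in $n$.

\medskip\noindent
\textbf{Step 2: Tails.}
The sum $\hat s_n=n^{-1/2}\sum_k\sum_{i\in I_k}\hat A_k(O_i)\zeta_i$ has bounded second moment. Repeat the proof of Proposition~\ref{prop:main} with $\hat s_n$ in place of $s_n$, with $\chi=1$, and with $f_{k,u}=-\hat A_k\rho_k$. Since $\xi$ is bounded, $\|f_{k,u}\|_2=O_p(n^{-1/2})$, and we obtain
\[
G_\theta\sqrt n\,(\hat\theta-\theta_0)=\hat s_n+o_p(1).
\]
The second coordinate of $\hat s_n$ is a sum of independent symmetric variables $\eta_i$, with $|\eta_i|\ge\frac12(nX_i)^{-a}$ when $X_i\le1/n$. For independent symmetric variables, L\'evy's inequality states that $\Pr(\max_i|\eta_i|>t)\le2\Pr(|\sum_i\eta_i|>t)$ \citep[Proposition~2.3]{LT}. For $t\ge1$, put $y=(2t)^{-1/a}<1$. Then, for every $n$,
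\[
\Pr\Bigl(\Bigl|\sum_i\eta_i\Bigr|\ge t\Bigr)\ge\tfrac12\Pr\bigl(\min_iX_i<y/n\bigr)\ge\tfrac12(1-e^{-y})\ge\tfrac14(2t)^{-1/a}.
\]
By the portmanteau theorem, any weak limit satisfies the same polynomial lower bound. It therefore cannot be Gaussian.
\end{proof}

\section{Variants of the Estimator}

FMB mention several versions of UNIT. Each has the expansion in Proposition~\ref{prop:main}.

\paragraph{Cross-validated ridge penalty.}
Suppose that $\Lambda_k$ is selected from a grid of fixed size whose elements are $O(1/n)$. The selection may depend on $\theta$. A solution of \eqref{eq:gest} then solves that equation for one of finitely many nonrandom assignments of penalties to folds. The expansion holds for all these assignments simultaneously.

\paragraph{One baseline for all folds.}
The stacked system of FMB has a single coefficient $\beta=\beta_0+v/\sqrt n$, with $\sum_iB_i(Y_i-H_i^\top\theta-b_i^\top\beta)=0$. Step~1 of our proof applies to each fixed $c_k=(u^\top,v^\top)^\top$. Interpolation in $(u,v)$ turns \eqref{eq:gest} into
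\[
\{G_\theta+o_p(1)\}u+o_p(1)\,v=s_n+o_p(1).
\]
The full-sample form of \eqref{eq:ls} gives $v=O_p(1)+O_p(1)\,u$. None of these coefficients depends on $(u,v)$, and substitution yields the expansion.

\paragraph{Estimated allocation probability.}
When $\chi=1$ on the sample, replacing $p$ by $\bar T$ in \eqref{eq:gest} changes $\Psi_n(u)$ by the affine function
\[
\sqrt n\,(p-\bar T)\cdot\frac1n\sum_k\sum_{i\in I_k}\Bigl\{W_i\zeta_i+\frac{f_{k,u}(O_i)}{T_i-p}\Bigr\}.
\]
At the three points this is $O_p(1)\,o_p(1)$, by $\E[W\zeta]=0$ and \eqref{eq:emp}. Step~2 is therefore unchanged.

\paragraph{Larger structural models.}
Let $H$ and $W$ have $d$ coordinates, with $\E[AH^\top]$ invertible and (iv) imposed on $\hat W_k-W$. The same proof applies, using the $d+1$ points $0,e_1,\dots,e_d$.

\end{document}
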